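\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inpr}[2]{\langle#1,#2\rangle}
\newcommand{\enl}[1]{\partial^{[#1]}}
\newcommand{\xb}{\overline{x}}
\newcommand{\xt}{\tilde{x}}
\newcommand{\xh}{\hat{x}}

\newtheorem{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Accelerated proximal methods with the $\epsilon$-enlargement\\ in place of the $\epsilon$-subdifferential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The relative error criteria of Solodov and Svaiter are stated with the $\epsilon$-enlargement of a monotone operator. Accelerated methods for convex minimization use stronger versions of them, stated with the $\epsilon$-subdifferential. We determine when this strengthening is needed. Under the original criterion and with a constant stepsize, the accelerated hybrid proximal extragradient method keeps its $\mathcal{O}(1/k^2)$ bound, measured by the Moreau envelope, if and only if the tolerance satisfies $\sigma^2\le\sigma_\star^2=0.3197\ldots$, an explicit constant. For any larger tolerance it can diverge exponentially on a smooth strongly convex function of three variables. If the stepsizes vary within a factor $K$, the critical value of $\sigma^2$ is asymptotic to $2/\log K$. We also prove that a damped method has the rate $\mathcal{O}(1/k^2)$ for every $\sigma<1$ and all stepsizes bounded away from zero. Its leading constant is within a factor $1+\mathcal{O}(e^{-1/\sigma})$ of the best one known for $\epsilon$-subgradients.
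\end{abstract}

\noindent{\small{\bf AMS Classification (2020):} 90C25, 65K05, 47H05, 49J52.}

\section{Introduction}

Let $\HH$ be a real Hilbert space and $F:\HH\to\left]-\infty,\infty\right]$ a proper closed convex function. We are concerned with the problem
\begin{equation}\label{eq:problem}
\min_{x\in\HH}\,F(x),
\end{equation}
and with its composite case $F=f+g$, where $f$ is smooth.

Proximal methods for \eqref{eq:problem} solve their subproblems only approximately. In the \emph{hybrid proximal extragradient} (HPE) method of Solodov and Svaiter \cite{SS99,SS01}, the error is compared with the length of the step through a fixed tolerance $\sigma$. The inclusion in the subproblem is relaxed by the \emph{$\epsilon$-enlargement} of Burachik, Iusem and Svaiter \cite{BIS}. The method converges for every $\sigma<1$ and all stepsizes bounded away from zero. Pointwise $\mathcal{O}(1/\sqrt k)$ and ergodic $\mathcal{O}(1/k)$ residual bounds are known for it \cite{MS10} and for inertial variants \cite{AM}.

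Monteiro and Svaiter \cite{MS13} combined relative errors with the acceleration of G\"uler \cite{Guler}. Their accelerated HPE (A-HPE) method has the rate $\mathcal{O}(1/k^2)$ for every $\sigma\le1$, but it requires $\epsilon$-subgradients, which form a smaller set than the enlargement. The same holds for the later methods in \cite{BGK,BTB,BTB2}, including the optimized method of Barr\'e, Taylor and Bach \cite{BTB}. D\'iaz Mill\'an and Pent\'on Machado \cite[Section 2]{DP} make the substitution explicit: they take the criteria of \cite{SS99,SS01}, exchange the enlargement for the $\epsilon$-subdifferential, and then accelerate the proximal gradient method (PGM).

This suggests a question that, as far as we know, has not been studied: \emph{does acceleration survive if the substitution is not made?}

The usual proofs do not apply, because an element of the enlargement need not be a $\delta$-subgradient for any finite $\delta$. The original criterion does yield the gradient of the Moreau envelope up to a relative error, but this is of little help. Vasin and Gasnikov \cite[Remark 4.2]{VG} have shown that a fixed relative error in the gradient rules out the rate $\mathcal{O}(1/k^2)$ for linear-span methods.

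The answer turns out to depend on the number
\begin{equation}\label{eq:sigma}
\sigma_\star^2:=1-\min_{2\le\Lambda\le3}\ \frac{(\Lambda-1)^2}{\Lambda\,(\Lambda-\coth(\Lambda/2))}=0.3197\ldots
\end{equation}
With a constant stepsize and $\sigma\le\sigma_\star$, the A-HPE bound remains valid, with the same constant, for the Moreau envelope of $F$ (Theorem \ref{th:const}). Thus an $\epsilon$-subgradient is needed only in one final step. For every $\sigma>\sigma_\star$ the iterates can diverge exponentially (Theorem \ref{th:div}). If the stepsizes vary within a factor $K$, the critical value of $\sigma^2$ is $(2+o(1))/\log K$ as $K\to\infty$ (Theorem \ref{th:K}). In particular, no positive tolerance is safe for all periodic stepsize sequences.

These failures can be avoided by changing the method. With a suitable constant damping, the rate $\mathcal{O}(1/k^2)$ holds under the same hypotheses that give convergence of the HPE method (Theorem \ref{th:damped}). The damped iteration has the form introduced by Carmon, Hausler, Jambulapati, Jin and Sidford \cite{CHJJS}, who used it to remove a bisection from the A-HPE method. What is new here is the choice of parameters and the analysis under the weaker criterion.

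Section \ref{sec:pre} fixes notation and proves the inequality that replaces the subgradient inequality. Sections \ref{sec:ahpe} and \ref{sec:damped} present the two methods and their basic estimates. Section \ref{sec:conv} contains the main theorems, arranged by stepsize rule. Section \ref{sec:pgm} treats composite problems, and Section \ref{sec:con} concludes. One construction is deferred to the Appendix.

\section{Preliminaries}\label{sec:pre}

We write $S^\star$ for the solution set of \eqref{eq:problem}, always assumed non-empty, $s^\star$ for the optimal value, and $d_0$ for the distance from the initial point $x^0$ to $S^\star$. For $\alpha>0$, the \emph{Moreau envelope} of $F$ is
\[
F_\alpha(z):=\min_{y\in\HH}\Big\{F(y)+\frac1{2\alpha}\norm{y-z}^2\Big\}.
\]
It is continuously differentiable and has the same minimizers and minimum value as $F$. Moreover, $w=\nabla F_\alpha(z)$ satisfies $w\in\partial F(z-\alpha w)$, and $F_\alpha\to F$ pointwise as $\alpha\downarrow0$; see \cite{BC}.

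\begin{definition}
For $\epsilon\ge0$, the \emph{$\epsilon$-subdifferential} of $F$ and the \emph{$\epsilon$-enlargement} of $\partial F$ are
\begin{align*}
\partial_\epsilon F(x)&:=\{v:\ F(y)\ge F(x)+\inpr{v}{y-x}-\epsilon\ \text{ for all }y\},\\
\enl{\epsilon}F(x)&:=\{v:\ \inpr{w-v}{y-x}\ge-\epsilon\ \text{ for all }y\text{ and all }w\in\partial F(y)\}.
\end{align*}
\end{definition}

It is classical that $\partial_\epsilon F(x)\subseteq\enl{\epsilon}F(x)$ and that the inclusion can be strict \cite{BIS,MLT}.

\begin{definition}[\cite{SS99}]\label{def:approx}
Let $\sigma\in\left[0,1\right[$. A triplet $(x,v,\epsilon)\in\HH\times\HH\times\R_+$ is an \emph{enlarged $\sigma$-approximate solution} at $(\alpha,z)$ if $v\in\enl{\epsilon}F(x)$ and
\begin{equation}\label{eq:crit}
\norm{\alpha v+x-z}^2+2\alpha\epsilon\le\sigma^2\norm{x-z}^2.
\end{equation}
\end{definition}

With $d=z-x$, inequality \eqref{eq:crit} is equivalent to
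\begin{equation}\label{eq:crit2}
2\epsilon\le2\inpr{v}{d}-\alpha\norm{v}^2-\frac{1-\sigma^2}{\alpha}\norm{d}^2.
\end{equation}

Such a point $x$ may lie outside the domain of $F$. For example, if $F(y)=y-\log y$ for $y>0$, then $1\in\enl{1}F(0)$. So $(0,1,1)$ satisfies Definition \ref{def:approx} at $(\alpha,\alpha)$ whenever $\alpha\sigma^2\ge2$, although $F(0)=\infty$. For this reason our rates are stated for $F_\alpha$. One step of the kind used in \cite{DP,MS13} turns them into rates for $F$.

\begin{proposition}\label{prop:last}
If \eqref{eq:crit} holds with $v\in\partial_\epsilon F(x)$, then $F(x)\le F_\alpha(z)$.
\end{proposition}

\begin{proof}
For every $y$ we have $\inpr{v}{y-z}+\frac1{2\alpha}\norm{y-z}^2\ge-\frac\alpha2\norm v^2$. Hence
$F(y)+\frac1{2\alpha}\norm{y-z}^2\ge F(x)+\inpr vd-\epsilon-\frac\alpha2\norm v^2$, which is at least $F(x)$ by \eqref{eq:crit2}.
\end{proof}

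The enlargement does control $F$ along a segment that heads towards $x$ and stops short of it.

\begin{lemma}\label{lem:log}
Let $v\in\enl{\epsilon}F(x)$, $F(y)<\infty$, $q\in\left]0,1\right[$ and $y^+=qy+(1-q)x$. Then
\[
F(y^+)\le F(y)+\inpr{v}{y^+-y}+\epsilon\log(1/q).
\]
\end{lemma}

\begin{proof}
Fix $\mu>0$. For $r\in[q,1]$ let $y_r=x+r(y-x)$ and $w_r=\nabla F_\mu(y_r)$. Since $w_r\in\partial F(y_r-\mu w_r)$,
\[
r\inpr{w_r-v}{y-x}\ge-\epsilon+\mu\inpr{w_r-v}{w_r}\ge-\epsilon-\frac\mu4\norm v^2.
\]
Dividing by $r$ and integrating over $[q,1]$ gives
\[
F_\mu(y)-F_\mu(y^+)\ge\inpr v{y-y^+}-\Big(\epsilon+\frac\mu4\norm v^2\Big)\log(1/q).
\]
Now let $\mu\downarrow0$.
\end{proof}

In the example above, Lemma \ref{lem:log} holds with equality.

\section{The A-HPE method with enlarged errors}\label{sec:ahpe}

The first method is the basic A-HPE iteration of \cite{MS13}, with Definition \ref{def:approx} as the acceptance test.

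\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
\begin{algorithm}\label{alg:1}
Take $x^0,\xb^0\in\HH$, $\sigma\in\left[0,1\right[$, $\alpha>0$ and stepsizes $\alpha_k\ge\alpha$. Put $t_0=0$. For $k=1,2,\dots$
\begin{enumerate}
\item Let $\beta_k>0$ solve $\beta_k^2=\alpha_k(t_{k-1}+\beta_k)$, and put
\[
t_k=t_{k-1}+\beta_k,\qquad \xt^k=\frac{t_{k-1}\xb^{k-1}+\beta_kx^{k-1}}{t_k}.
\]
\item Find an enlarged $\sigma$-approximate solution $(\xb^k,v^k,\epsilon_k)$ at $(\alpha_k,\xt^k)$.
\item Put $x^k=x^{k-1}-\beta_kv^k$.
\end{enumerate}
\end{algorithm}}}
\medskip

Three observations will be useful. First, $\beta_k^2=\alpha_kt_k$ gives
\begin{equation}\label{eq:t}
\sqrt{t_k}-\sqrt{t_{k-1}}=\frac{\beta_k}{\sqrt{t_k}+\sqrt{t_{k-1}}}\ge\frac{\sqrt\alpha}2,\qquad\text{so}\qquad t_k\ge\frac{\alpha k^2}4 .
\end{equation}

Second, if $v^k\in\partial_{\epsilon_k}F(\xb^k)$ for all $k$, then $F(\xb^k)-s^\star\le d_0^2/(2t_k)$ for any $\sigma\le1$, by \cite{MS13}. Accordingly, the estimate we seek is
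\begin{equation}\label{eq:goal}
F_\alpha(\xb^k)-s^\star\le\frac{d_0^2}{2t_k}\le\frac{2d_0^2}{\alpha k^2}\qquad\text{for all }k\ge1.
\end{equation}

Third, a positive definite quadratic on $\R^n$ satisfies $\enl{\epsilon}F=\partial_{2\epsilon}F$, so for such functions \cite{MS13} already covers $\sigma^2\le1/2$. The threshold \eqref{eq:sigma} therefore cannot be seen on these quadratics.

We shall evaluate $F$ at auxiliary points that trail behind $\xb^k$. A short lag makes the logarithm in Lemma \ref{lem:log} large, while a long lag uses up the descent of the proximal step. The balance is expressed by the following quadratic form on $\HH^3$, with parameters $p$, $M$ and $c>0$:
\begin{equation}\label{eq:Q}
\begin{split}
Q_{p,M}(V,D,E)&:=M\big(\sigma^2\norm D^2-\norm{V-D}^2\big)-\norm V^2+2\inpr V{E'}+c\norm{E'}^2-c\norm E^2,\\
\text{where}\quad E'&:=V+pE-(1-p)D.
\end{split}
\end{equation}

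\begin{lemma}\label{lem:energy}
Let $c>0$, $\ell_0=0$ and $\ell_k>0$ for $k\ge1$, and define
\[
m_k=1-\frac{\ell_k-\ell_{k-1}}{\beta_k},\qquad p_k=\frac{\ell_{k-1}}{\ell_{k-1}+\beta_k},\qquad q_k=\frac{\ell_k}{\ell_{k-1}+\beta_k}.
\]
Suppose that, for every $k\ge1$,
\begin{itemize}
\item[(i)] $0<m_k\le m_{k+1}\le1$;
\item[(ii)] $Q_{p_k,M_k}\le0$ on $\HH^3$ for some $M_k\ge m_k^{-1}\log(1/q_k)$;
\item[(iii)] $(1+1/c)\,\ell_k^2\le\alpha t_k$.
\end{itemize}
Then every run of Algorithm \ref{alg:1} satisfies \eqref{eq:goal}.
\end{lemma}

\begin{proof}
After a translation we may assume that $0\in S^\star$, $\norm{x^0}=d_0$ and $s^\star=0$. Put $V_k=\beta_kv^k$ and $D_k=t_k(\xt^k-\xb^k)/\beta_k$. Step 1, and \eqref{eq:crit} multiplied by $t_k/\alpha_k$, give
\begin{equation}\label{eq:scaled}
t_k\xb^k=t_{k-1}\xb^{k-1}+\beta_k(x^{k-1}-D_k),\qquad 0\le2t_k\epsilon_k\le\sigma^2\norm{D_k}^2-\norm{V_k-D_k}^2 .
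\end{equation}
By (i) we have $q_k\in\left]0,1\right[$. Define
\[
y^0=0,\qquad y^k=q_k\frac{t_{k-1}}{t_k}y^{k-1}+(1-q_k)\xb^k .
\]
Convexity and $F(0)=0$ give $t_kF(t_{k-1}y^{k-1}/t_k)\le t_{k-1}F(y^{k-1})$. By Lemma \ref{lem:log} and induction, $F(y^k)$ is finite and
\begin{equation}\label{eq:step}
t_kF(y^k)\le t_{k-1}F(y^{k-1})+\inpr{v^k}{t_ky^k-t_{k-1}y^{k-1}}+t_k\epsilon_k\log(1/q_k).
\end{equation}

Let $E_0=0$ and $E_k=V_k+p_kE_{k-1}-(1-p_k)D_k$. We claim that
\begin{equation}\label{eq:lag}
t_k(\xb^k-y^k)=\ell_k(x^k+E_k),\qquad t_ky^k-t_{k-1}y^{k-1}=m_k\beta_k(x^k+E_k).
\end{equation}
The first identity is trivial for $k=0$. If it holds for $k-1$, then \eqref{eq:scaled} and $x^{k-1}=x^k+V_k$ yield
\[
t_k\xb^k-t_{k-1}y^{k-1}=\ell_{k-1}(x^{k-1}+E_{k-1})+\beta_k(x^{k-1}-D_k)=(\ell_{k-1}+\beta_k)(x^k+E_k).
\]
The two left-hand sides in \eqref{eq:lag} are $q_k$ and $1-q_k$ times this vector, which proves the claim.

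Now set $\Phi_0=d_0^2$ and
\[
\Phi_k=\frac{2t_k}{m_k}F(y^k)+\norm{x^k}^2+c\norm{E_k}^2 .
\]
Multiply \eqref{eq:step} by $2/m_k$. Using $F\ge0$, (i), \eqref{eq:scaled}, \eqref{eq:lag} and
$2\inpr{V_k}{x^k}=\norm{x^{k-1}}^2-\norm{x^k}^2-\norm{V_k}^2$, we obtain
\[
\Phi_k-\Phi_{k-1}\le Q_{p_k,M_k}(V_k,D_k,E_{k-1})\le0 .
\]
Finally, $\norm{x^k+E_k}^2\le(1+1/c)(\norm{x^k}^2+c\norm{E_k}^2)$. Hence \eqref{eq:lag}, (iii) and $m_k\le1$ imply
\[
2t_kF_\alpha(\xb^k)\le2t_kF(y^k)+\frac{\ell_k^2}{\alpha t_k}\norm{x^k+E_k}^2\le\Phi_k\le d_0^2.\qedhere
\]
\end{proof}

The next lemma shows that, in a counterexample, \eqref{eq:crit} has to be checked only for large $k$.

\begin{lemma}\label{lem:start}
Let $\sigma>0$ and let $G$ be a proper closed convex function on $\R^n$. Suppose that some sequences satisfy all the requirements of Algorithm \ref{alg:1} for $G$, except that \eqref{eq:crit} may fail for $k\le N$. Then, for some $\nu>0$, they are the first components of a run of Algorithm \ref{alg:1} for $F(x,\xi)=G(x)+\nu\xi^2/2$ on $\R^n\times\R$.
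\end{lemma}

\begin{proof}
Run the algorithm on $\nu\xi^2/2$ with the same stepsizes, exact proximal steps and both initial points equal to $1$. The points $\tilde\xi^k$ depend continuously on $\nu\ge0$ and equal $1$ for $\nu=0$. For a small $\nu>0$ we therefore have $\tilde\xi^k-\overline\xi{}^k=\alpha_k\nu\tilde\xi^k/(1+\alpha_k\nu)\ne0$ for all $k\le N$.

Multiply this run by a constant $R$ and append it as the last coordinate, keeping $\epsilon_k$. The inclusions are preserved. The left-hand side of \eqref{eq:crit} does not change, and the right-hand side increases by $\sigma^2R^2|\tilde\xi^k-\overline\xi{}^k|^2$. It suffices to take $R$ large.
\end{proof}

\section{A damped method with enlarged errors}\label{sec:damped}

In the second method the averaging step is part of the iteration, so that the extrapolation compensates for the lag.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
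\begin{algorithm}\label{alg:2}
Take $x^0=\xh^0\in\HH$, $\sigma\in\left[0,1\right[$, $\alpha>0$ and $\Lambda>0$ such that, with $q=e^{-\Lambda}$ and $\theta=1-q$,
\[
\gamma:=\Lambda-\frac{(\Lambda-\theta)^2}{\Lambda(1-\sigma^2)}>0 .
\]
Put $\mu=\gamma\alpha/\theta^2$ and $t_0=0$. For $k=1,2,\dots$
\begin{enumerate}
\item Let $\beta_k>0$ solve $\beta_k^2=\mu(t_{k-1}+\beta_k)$, and put
\[
T_k=t_{k-1}+\beta_k,\qquad t_k=t_{k-1}+\theta\beta_k,\qquad \xt^k=\frac{t_{k-1}\xh^{k-1}+\beta_kx^{k-1}}{T_k}.
\]
\item For any $\alpha_k\ge\alpha$, find an enlarged $\sigma$-approximate solution $(\xb^k,v^k,\epsilon_k)$ at $(\alpha_k,\xt^k)$.
\item Put
\[
x^k=x^{k-1}-\theta\beta_kv^k,\qquad \xh^k=\frac{qt_{k-1}\xh^{k-1}+\theta T_k\xb^k}{t_k},\qquad z^k=\frac{t_k\xh^k+q\beta_kx^k}{T_k}.
\]
\end{enumerate}
\end{algorithm}}}
\medskip

We comment on three points. First, the updates of $t_k$, $x^k$ and $\xh^k$ are the momentum damping step of \cite[Algorithm 1]{CHJJS}, applied at every iteration with the fixed factor $\theta$. Second, $\xt^k$, $\xh^k$ and the output $z^k$ are convex combinations, so the method commutes with translations. Third, an admissible $\Lambda$ exists for every $\sigma<1$, as Theorem \ref{th:damped} will show.

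\begin{lemma}\label{lem:damped}
Every run of Algorithm \ref{alg:2} satisfies, for all $k\ge1$,
\[
F_\alpha(z^k)-s^\star\le\max\Big\{\frac1\gamma,\frac{q^2}{\theta^2}\Big\}\,\frac{2d_0^2}{\alpha(k+1)^2}.
\]
\end{lemma}

\begin{proof}
Assume again that $0\in S^\star$, $\norm{x^0}=d_0$ and $s^\star=0$. Put $T_0=0$, $y^0=0$ and $y^k=t_k\xh^k/T_k$. The sequences $t_k$, $\beta_k$ and $T_k$ are increasing.

Fix $k$, and let $y=T_{k-1}y^{k-1}/T_k$ and $d=\xt^k-\xb^k$. Then $T_kF(y)\le T_{k-1}F(y^{k-1})$, and
\[
y^k=qy+\theta\xb^k,\qquad y^k-y=\theta\big(\beta_kx^{k-1}/T_k-d\big).
\]
By \eqref{eq:crit2} and maximization over $d$,
\[
2\Lambda\epsilon_k-2\theta\inpr{v^k}d\le2(\Lambda-\theta)\inpr{v^k}d-\Lambda\alpha_k\norm{v^k}^2-\frac{\Lambda(1-\sigma^2)}{\alpha_k}\norm d^2\le-\gamma\alpha_k\norm{v^k}^2.
\]
Since $\gamma\alpha_kT_k\ge\theta^2\beta_k^2$, Lemma \ref{lem:log} gives
\[
2T_kF(y^k)-2T_{k-1}F(y^{k-1})\le2\theta\beta_k\inpr{v^k}{x^{k-1}}-\theta^2\beta_k^2\norm{v^k}^2=\norm{x^{k-1}}^2-\norm{x^k}^2 .
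\]
Thus $2T_kF(y^k)+\norm{x^k}^2\le d_0^2$. As $\norm{z^k-y^k}^2=q^2\mu\norm{x^k}^2/T_k$, it follows that
\[
2T_kF_\alpha(z^k)\le2T_kF(y^k)+\frac{\gamma q^2}{\theta^2}\norm{x^k}^2\le\max\Big\{1,\frac{\gamma q^2}{\theta^2}\Big\}d_0^2 .
\]
It remains to bound $T_k$. We have $\beta_1=\mu$ and
$\beta_{k+1}^2-\beta_k^2=\mu(\beta_{k+1}-q\beta_k)\ge\mu\theta(\beta_{k+1}+\beta_k)/2$.
Hence $\beta_k\ge\mu\theta(k+1)/2$, and $T_k=\beta_k^2/\mu\ge\gamma\alpha(k+1)^2/4$.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

We consider three stepsize rules: \textit{(a)} a constant stepsize, \textit{(b)} stepsizes with bounded ratio, and \textit{(c)} arbitrary stepsizes bounded away from zero. For the first two we find the critical tolerance of Algorithm \ref{alg:1}, exactly in case \textit{(a)} and asymptotically in case \textit{(b)}. The third is handled by Algorithm \ref{alg:2}.

\subsection{Constant stepsize}

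In this subsection $\Lambda$ denotes a minimizer in \eqref{eq:sigma}, $\kappa=1-\sigma_\star^2$, and
\[
q=e^{-\Lambda},\qquad\theta=1-q,\qquad u=\frac q\theta,\qquad\epsilon_\star=u(1+u),\qquad a=\frac{\Lambda-1-2u}{\Lambda-1}.
\]
Note that $\coth(\Lambda/2)=1+2u$, that $1/\theta=1+u$, and that $0<a<1$.

\begin{lemma}\label{lem:const}
These numbers satisfy
\begin{equation}\label{eq:ids}
\Lambda\kappa a=\Lambda-1,\qquad (1-a)^2+2\epsilon_\star=\sigma_\star^2a^2,\qquad a=u+\tfrac12+\Lambda\epsilon_\star .
\end{equation}
\end{lemma}

\begin{proof}
The first identity is the definition of $\kappa$, and it implies $\kappa a^2=(\Lambda-1-2u)/\Lambda$. The quotient in \eqref{eq:sigma} exceeds $0.70$ at $2$ and at $3$, and is below $0.69$ at $2.4$. So $\Lambda$ is an interior point, where the logarithmic derivative of the quotient vanishes. Since the derivative of $\coth(\Lambda/2)$ is $-2\epsilon_\star$, this means
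\[
\frac2{\Lambda-1}-\frac1\Lambda=\frac{1+2\epsilon_\star}{\Lambda-1-2u}.
\]
Multiplying by $\Lambda-1-2u$ gives $2a-\kappa a^2=1+2\epsilon_\star$, which is the second identity. Multiplying this by $\Lambda$ and using $\Lambda a=a+\Lambda-1-2u$ gives the third.
\end{proof}

\begin{theorem}\label{th:const}
If $\alpha_k\equiv\alpha$ and $\sigma\le\sigma_\star$, then every run of Algorithm \ref{alg:1} satisfies \eqref{eq:goal}.
\end{theorem}

\begin{proof}
We may assume that $\sigma=\sigma_\star$. We apply Lemma \ref{lem:energy} with
\[
\ell_k=q(\ell_{k-1}+\beta_k),\qquad c=\frac q{1-\theta a}\in\left]q,1\right[ .
\]
Then $q_k=q$, $m_k=\theta/(1-p_k)$ and $\ell_k=um_k\beta_k$. Consequently
\[
m_1=\theta,\qquad m_k=\theta+q\,\frac{\beta_{k-1}}{\beta_k}\,m_{k-1}\quad(k\ge2).
\]
The ratios $\beta_{k-1}^2/\beta_k^2=1-\sqrt{\alpha/t_k}$ increase and are less than $1$, so (i) follows by induction. Condition (iii) holds because $\ell_k^2\le u^2\alpha t_k$ and $(1+1/q)u^2=q(1+q)/(1-q)^2\le1$ for $q\le1/3$.

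For (ii), take $M_k=\Lambda/m_k=\Lambda(1-p_k)/\theta$, and note that $p_k\in[0,q]$. For fixed $(V,D,E)$, the function $p\mapsto Q_{p,\Lambda(1-p)/\theta}(V,D,E)$ is convex. It is therefore enough to consider $p=0$ and $p=q$.

For $p=0$ we have $E'=V-D$, and the form equals
\[
\Big(\frac{\Lambda\sigma_\star^2}\theta-1\Big)\norm D^2+\Big(1+c-\frac\Lambda\theta\Big)\norm{V-D}^2-c\norm E^2 .
\]
The second coefficient is negative since $c<1$ and $\Lambda\ge2$. Moreover,
\begin{equation}\label{eq:Lk}
\Lambda\kappa=\frac{(\Lambda-1)^2}{\Lambda-1-2u}\ge\Lambda-1+2u\ge1,
\end{equation}
so $\Lambda\sigma_\star^2\le1-2u\le\theta$ and the first coefficient is nonpositive.

For $p=q$ we have $M=\Lambda$. Substitute $D=aV+\Delta$ and $E=bV+W$, where $b=1+u-a=u/c$. Then $E'=bV+qW-\theta\Delta$. By \eqref{eq:ids}, the coefficients of $\norm V^2$, $2\inpr V\Delta$ and $2\inpr VW$ in \eqref{eq:Q} are, respectively,
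\[
2\Lambda\epsilon_\star-1+2b=0,\qquad \Lambda-\Lambda\kappa a-\theta-cb\theta=0,\qquad q-cb\theta=0 .
\]
Hence, by convexity of $\norm\cdot^2$ and \eqref{eq:Lk},
\[
Q_{q,\Lambda}=-\Lambda\kappa\norm\Delta^2+c\norm{qW-\theta\Delta}^2-c\norm W^2\le-(\Lambda\kappa-c\theta)\norm\Delta^2-c\theta\norm W^2\le0 .\qedhere
\]
\end{proof}

We now show that $\sigma_\star$ cannot be increased. The iterates will spiral outwards along the rays through the $n$th roots of unity. Cycles on roots of unity were used against the heavy-ball method in \cite{GTD}. The function below is different: it is shaped so that Lemma \ref{lem:log} is asymptotically tight at each step.

\begin{theorem}\label{th:div}
Let $\alpha>0$ and $\sigma\in\left]\sigma_\star,1\right[$. There exist a strongly convex function $F:\R^3\to\R$ with Lipschitz gradient, a number $\varrho>1$ and a run of Algorithm \ref{alg:1} with $\alpha_k\equiv\alpha$ such that $\norm{\xb^k}\ge\varrho^k$ for all $k$.
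\end{theorem}

\begin{proof}
Rescaling $F$, we may assume that $\alpha=1$.

\emph{Step 1: a periodic profile.} The function $r\mapsto r-a+\epsilon_\star/r$ takes the value $2u+1-a$ at both ends of $[u,u+1]$. Its integral over this interval is $u+\frac12-a+\Lambda\epsilon_\star=0$. Hence there is a $1$-periodic function $\chi$, with Lipschitz derivative, such that
\[
\chi'(-r)=r-a+\frac{\epsilon_\star}r\qquad\text{for }r\in[u,u+1].
\]
Wherever $\chi''$ exists, $1+\chi''\ge\epsilon_\star/(1+u)^2=q$. We claim that
\begin{equation}\label{eq:chi}
r\big(a-r+\chi'(-r)\big)\le\epsilon_\star\qquad\text{for all }r\in\R .
\end{equation}
On $[u,u+1]$ equality holds. The identity $\epsilon_\star-r(2u+1-r)=(r-u)(r-u-1)$ shows that $0<a+\chi'\le2u+1$ on one period, hence everywhere. The same identity then gives \eqref{eq:chi} for the remaining $r>0$. For $r\le0$ the left-hand side is nonpositive.

\emph{Step 2: the function.} Identify $\R^2$ with $\mathbb C$. For a large integer $n$ let $\omega=2\pi/n$ and
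\[
\psi(\phi)=1+\omega^2\chi(\phi/\omega),\qquad G(\rho e^{i\phi})=\tfrac12\rho^2\psi(\phi)^2 .
\]
The function $G$ is positively homogeneous of degree two and invariant under rotation by $\omega$. It is continuously differentiable, with $\nabla G(\rho e^{i\phi})=\rho\psi(\psi+i\psi')e^{i\phi}$. Off finitely many rays, its Hessian in the polar frame is
\[
\begin{pmatrix}\psi^2&\psi\psi'\\ \psi\psi'&\psi^2+\psi'^2+\psi\psi''\end{pmatrix}
=\begin{pmatrix}1&0\\0&1+\chi''(\phi/\omega)\end{pmatrix}+\mathcal O(\omega).
\]
So for large $n$ the function $G$ is strongly convex and $\nabla G$ is Lipschitz.

\emph{Step 3: an element of the enlargement.} We show that, as $n\to\infty$,
\begin{equation}\label{eq:enl}
e^{-ia\omega}\in\enl{\epsilon}G(1)\qquad\text{with}\quad\epsilon=\epsilon_\star\omega^2+\mathcal O(\omega^4).
\end{equation}
Write an arbitrary point as $y=\rho e^{i\phi}/\psi(\phi)$, with $\rho\ge0$ and $|\phi|\le\pi$. Then
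\begin{equation}\label{eq:H}
\inpr{e^{-ia\omega}-\nabla G(y)}{y-1}=\rho H(\phi)-\rho^2-\cos a\omega\le\tfrac14\max\{H(\phi),0\}^2-\cos a\omega,
\end{equation}
where
\[
H(\phi)=\frac{\cos(\phi+a\omega)}{\psi(\phi)}+\psi(\phi)\cos\phi-\psi'(\phi)\sin\phi .
\]
We have $H(\phi)\le2-2\phi^2/\pi^2+C\omega^2+C\omega|\phi|$, with $C$ independent of $n$. Hence there is $R$, independent of $n$, such that $H(\phi)\le2-\omega^2$ whenever $|\phi|\ge R\omega$. For these $\phi$ the right-hand side of \eqref{eq:H} is at most $1-\omega^2/2-\cos a\omega\le0$.

For $\phi=-r\omega$ with $|r|\le R$, expanding the trigonometric functions and $1/\psi$ gives, uniformly in $r$,
\[
H(\phi)=2+\omega^2\Big[r\big(a-r+\chi'(-r)\big)-\frac{a^2}2\Big]+\mathcal O(\omega^4).
\]
The right-hand side of \eqref{eq:H} is then $\omega^2r(a-r+\chi'(-r))+\mathcal O(\omega^4)$, and \eqref{eq:enl} follows from \eqref{eq:chi}.

\emph{Step 4: the run.} Let $\mu=|e^{i\omega}-1|^2$, $v=\mu e^{-ia\omega}$ and $\zeta=\varrho e^{i\omega}$ with $\varrho>1$. Put
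\[
\xb^k=\zeta^k,\qquad v^k=v\zeta^k,\qquad\epsilon_k=\mu\epsilon\varrho^{2k},\qquad x^0=0,
\]
and define $\xt^k$ and $x^k$ by steps 1 and 3 of Algorithm \ref{alg:1}. By \eqref{eq:enl} and the symmetries of $G$, we have $v^k\in\enl{\epsilon_k}(\mu G)(\xb^k)$.

Here $t_k=\beta_k^2$, and for each fixed $j$ the ratio $\beta_{k-j}/\beta_k\le1$ tends to $1$. By dominated convergence,
\[
\frac{\xt^k-\xb^k}{\zeta^k}=\frac{t_{k-1}}{t_k\zeta}-1-v\sum_{j=1}^{k-1}\frac{\beta_{k-j}}{\beta_k}\zeta^{-j}\ \longrightarrow\ d(\zeta):=\frac1\zeta-1-\frac v{\zeta-1}.
\]
Therefore \eqref{eq:crit} holds for all large $k$, provided that
\begin{equation}\label{eq:strict}
|v-d(\zeta)|^2+2\mu\epsilon-\sigma^2|d(\zeta)|^2<0 .
\end{equation}
The function $d$ is continuous at $e^{i\omega}$, and
\[
d(e^{i\omega})=(e^{-i\omega}-1)(1-e^{-ia\omega})=a\omega^2+\mathcal O(\omega^3),\qquad v=\omega^2+\mathcal O(\omega^3).
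\]
By \eqref{eq:ids}, the left-hand side of \eqref{eq:strict} at $\zeta=e^{i\omega}$ equals
\[
\big[(1-a)^2+2\epsilon_\star-\sigma^2a^2\big]\omega^4+\mathcal O(\omega^5)=(\sigma_\star^2-\sigma^2)a^2\omega^4+\mathcal O(\omega^5).
\]
Fix $n$ so large that this is negative, and then $\varrho>1$ so close to $1$ that \eqref{eq:strict} holds. Lemma \ref{lem:start}, applied to $\mu G$, completes the proof.
\end{proof}

\subsection{Stepsizes with bounded ratio}

For $K\ge1$, let $\sigma_\star(K)$ be the supremum of the tolerances $\sigma$ for which $F_\alpha(\xb^k)\to s^\star$ in every run of Algorithm \ref{alg:1} with stepsizes in $[\alpha,K\alpha]$, whatever $\HH$, $F$ and $\alpha$ are. Theorems \ref{th:const} and \ref{th:div} give $\sigma_\star(1)=\sigma_\star$. With $\epsilon$-subgradients the corresponding quantity is $1$ for every $K$.

\begin{proposition}\label{prop:Kpos}
Let $\alpha_k\in[\alpha,K\alpha]$, $\eta\in\left]0,1/6\right]$ and
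\[
M=\max\Big\{6,\ \frac{\log(1+\sqrt K/\eta)}{1-\eta}\Big\}.
\]
If $\sigma^2\le(1-4\eta)/M$, then every run of Algorithm \ref{alg:1} satisfies \eqref{eq:goal}.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:energy} with $c=1$ and $\ell_k=\eta\sqrt{\alpha t_k}$. Condition (iii) is clear. By \eqref{eq:t},
$m_k=1-\eta\sqrt\alpha/(\sqrt{t_k}+\sqrt{t_{k-1}})$ increases and lies in $[1-\eta,1]$, which gives (i). Also $p_k\le\eta$ and $1/q_k\le1+\sqrt K/\eta$, so we may take $M_k=M$.

For $c=1$ the form \eqref{eq:Q} can be written as
\[
Q_{p,M}=M\big(\sigma^2\norm D^2-\norm{V-D}^2\big)-\norm{V-E'}^2+2\norm{E'}^2-\norm E^2 .
\]
Let $0\le p\le\eta$. From $V-E'=(1-p)D-pE$ and $E'=(V-D)+pD+pE$ we get
\[
\norm{V-E'}^2\ge(1-3\eta)\norm D^2-\eta\norm E^2,\qquad 2\norm{E'}^2\le6\norm{V-D}^2+\eta\norm D^2+\eta\norm E^2,
\]
where we used $6\eta^2\le\eta$. Thus
\[
Q_{p,M}\le(M\sigma^2-1+4\eta)\norm D^2+(6-M)\norm{V-D}^2-(1-2\eta)\norm E^2\le0.\qedhere
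\]
\end{proof}

The matching counterexample is constructed in the Appendix.

\begin{proposition}\label{prop:Kneg}
Let $C>2$. For all sufficiently large $K$ and all $\sigma<1$ with $\sigma^2\ge C/\log K$, there is a run of Algorithm \ref{alg:1} on $\R^2$, with periodic stepsizes in some interval $[\alpha,K\alpha]$, for which $F_\alpha(\xb^k)$ does not converge to $s^\star$.
\end{proposition}

\begin{theorem}\label{th:K}
We have $\ \lim_{K\to\infty}\sigma_\star(K)^2\log K=2$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:Kpos}, the lower limit is at least $2(1-\eta)(1-4\eta)$ for every small $\eta>0$. By Proposition \ref{prop:Kneg}, the upper limit is at most $C$ for every $C>2$.
\end{proof}

\subsection{Arbitrary stepsizes}

Algorithm \ref{alg:2} has no threshold below $\sigma=1$.

\begin{theorem}\label{th:damped}
Let the stepsizes $\alpha_k\ge\alpha$ be arbitrary. The following choices of $\Lambda$ are admissible in Algorithm \ref{alg:2}, and the bounds hold for all $k\ge1$.
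\begin{itemize}
\item[(i)] For any $\sigma\in\left[0,1\right[$ and $\Lambda=\sqrt{1-\sigma^2}$,
\[
F_\alpha(z^k)-s^\star\le\frac{8}{3(1-\sigma^2)}\cdot\frac{d_0^2}{\alpha(k+1)^2}.
\]
\item[(ii)] For $\sigma\in\left]0,1/2\right]$ and $\Lambda=1/\sigma$,
\[
F_\alpha(z^k)-s^\star\le\frac{1+\sigma}{1-2e^{-1/\sigma}}\cdot\frac{d_0^2}{\alpha(k+1)^2}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Since $0\le\Lambda-\theta\le\Lambda^2/2$, we have $\gamma\ge3\Lambda/4\ge3\Lambda^2/4$. Also $q/\theta=1/(e^\Lambda-1)\le1/\Lambda$. Now apply Lemma \ref{lem:damped}.

(ii) Expanding $(\Lambda-1+q)^2$ in the definition of $\gamma$ gives
\[
\gamma=\frac{2(1-q)}{1+\sigma}-\frac{\sigma q^2}{1-\sigma^2}\ge\frac{2(1-2q)}{1+\sigma}>0.
\]
As $\gamma\le2$ and $q/\theta\le1/(e^2-1)$, the maximum in Lemma \ref{lem:damped} is $1/\gamma$.
\end{proof}

For comparison, the optimized method of \cite[Theorem 4.1]{BTB} uses \eqref{eq:crit} with $\epsilon$-subgradients. For a constant stepsize, its tight worst-case bound is asymptotic to $(1+\sigma)d_0^2/(\alpha k^2)$. By item (ii) and Proposition \ref{prop:last}, passing to the enlargement in all steps but the last costs at most a factor $1+\mathcal O(e^{-1/\sigma})$ in the leading constant.

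\section{Inexact accelerated PGMs}\label{sec:pgm}

Let $F=f+g$, where $g$ is proper, closed and convex, and $f:\HH\to\R$ is convex with $L$-Lipschitz gradient. Consider a forward-backward step from $z$ with stepsize $\lambda>0$ and tolerance $\tau\in\left[0,1\right[$, accepted when
\begin{equation}\label{eq:fb}
w\in\enl{\overline\epsilon}g(x),\qquad v=\nabla f(z)+w,\qquad
\norm{\lambda v+x-z}^2+2\lambda\overline\epsilon\le\tau^2\big(\norm{x-z}^2+\norm{\lambda v}^2\big).
\end{equation}
This is the test in \cite[Algorithm 3]{DP}, with the enlargement of \cite{SS01} restored.

\begin{lemma}\label{lem:fb}
Suppose that $\tau^2+\lambda L/2<1$, and define $\alpha$ and $\sigma$ by
\begin{equation}\label{eq:as}
\alpha=(1-\tau^2)\lambda,\qquad1-\sigma^2=(1-\tau^2)\big(1-\tau^2-\lambda L/2\big).
\end{equation}
If \eqref{eq:fb} holds and $\epsilon=\overline\epsilon+L\norm{x-z}^2/4$, then $(x,v,\epsilon)$ is an enlarged $\sigma$-approximate solution at $(\alpha,z)$.
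\end{lemma}

\begin{proof}
Let $d=z-x$. We use the transportation formula of Monteiro and Svaiter \cite[Lemma 2.8]{Sv}: by cocoercivity of $\nabla f$, the vector $\Delta=\nabla f(y)-\nabla f(z)$ satisfies
\[
\inpr\Delta{y-x}\ge\frac1L\norm\Delta^2+\inpr\Delta d\ge-\frac L4\norm d^2\qquad\text{for all }y.
\]
Since $\partial F=\nabla f+\partial g$, it follows that $v\in\enl\epsilon F(x)$. Expanding the square in \eqref{eq:fb} gives
\[
2\epsilon\le2\inpr vd-(1-\tau^2)\lambda\norm v^2-\frac{1-\tau^2-\lambda L/2}\lambda\norm d^2,
\]
which is \eqref{eq:crit2}.
\end{proof}

\begin{corollary}
Let $\alpha$ and $\sigma$ be given by \eqref{eq:as}.
\begin{itemize}
\item[(i)] Consider \cite[Algorithm 3]{DP}, in which $0<\tau^2<1/2$ and $\lambda=\tau^2/L$, with the test \eqref{eq:fb}. It satisfies \eqref{eq:goal} if $(1-\tau^2)(1-\frac32\tau^2)\ge1-\sigma_\star^2$, for instance if $\tau^2\le0.139$. It can diverge exponentially if $(1-\tau^2)^2<1-\sigma_\star^2$, for instance if $\tau^2\ge0.176$.
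\item[(ii)] For every $\tau<1$ and $\lambda<2(1-\tau^2)/L$, Algorithm \ref{alg:2} with $\Lambda=\sqrt{1-\sigma^2}$ and the test \eqref{eq:fb} satisfies
\[
(f+g)_\alpha(z^k)-s^\star\le\frac{8d_0^2}{3\lambda(1-\tau^2)^2(1-\tau^2-\lambda L/2)(k+1)^2}.
\]
\end{itemize}
\end{corollary}

\begin{proof}
The updates in \cite[Algorithm 3]{DP} are those of Algorithm \ref{alg:1} with $\alpha_k\equiv(1-\tau^2)\lambda$. The two bounds therefore follow from Lemma \ref{lem:fb} and Theorems \ref{th:const} and \ref{th:damped}(i). For the divergence take $f=0$. Then \eqref{eq:fb} is equivalent to Definition \ref{def:approx} with stepsize $\alpha$ and squared tolerance $1-(1-\tau^2)^2$, so Theorem \ref{th:div} applies.
\end{proof}

\section{Conclusions}\label{sec:con}

The $\epsilon$-enlargement carries enough information for acceleration over the whole range of tolerances and stepsizes of the HPE method. The standard A-HPE iteration can use this information only below a threshold. In terms of $\sigma^2$, the threshold is $0.3197\ldots$ for a constant stepsize, and it decays like $2/\log K$ as the stepsize ratio $K$ grows. We have not determined $\sigma_\star(K)$ exactly for $K>1$, and we do not know whether the growth of the constant in Theorem \ref{th:damped}(i) as $\sigma\to1$ is unavoidable.

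\section*{Appendix}

\noindent{\it Proof of Proposition \ref{prop:Kneg}.}
The iterates will climb a steep wall in one long inexact step and come down in many short, asymptotically exact ones. Fix $b\ge1$ large and $\varrho>1$ close to $1$, so that
\begin{equation}\label{eq:C}
2\Big(1+\frac1b\Big)^2\frac{\log\varrho}{1-1/\varrho}<C .
\end{equation}
Let $J$ be a large integer, $\delta=\varrho^{-J}$ and $\epsilon\ge0$. Let $G$ be the even closed convex function with domain $[-1,1]$ given by
\[
G(0)=0,\qquad G'(y)=b+\frac\epsilon{\max\{1-y,\delta\}}\quad\text{for }0<y<1 .
\]
Then $b\in\enl\epsilon G(1)$, because $(w-b)(1-y)\le\epsilon$ whenever $w\in\partial G(y)$.

\emph{Step 1: a periodic orbit.} A \emph{move} with parameters $(h,w)$ sends a state $(y,p)\in\R^2$ to $(y+hp',p')$, where $p'=p-hw$. Starting from $(0,1+b)$, we make the following moves.
\begin{itemize}
\item[(a)] The move $(1,b)$ leads to $(1,1)$.
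\item[(b)] The move $(1/w,w)$ with $w=b+\epsilon/\delta\in\partial G(1)$ leads to $(1,0)$.
\item[(c)] Put $y_{-1}=1$ and $p_{-1}=0$. For $j=0,\dots,J$ let
\[
y_j=1-\delta\varrho^j,\qquad\Delta_j=y_{j-1}-y_j,\qquad w_j=b+\frac\epsilon{1-y_j}\in\partial G(y_j),
\]
and let $p_j>p_{j-1}$ solve $p_j(p_j-p_{j-1})=w_j\Delta_j$. The move $(\Delta_j/p_j,w_j)$ sends $(y_{j-1},-p_{j-1})$ to $(y_j,-p_j)$.
\end{itemize}
The last state is $(0,-p_J)$, and $p_J$ depends continuously on $\epsilon$. For $\epsilon=0$ we have $p_j^2-p_{j-1}^2\le2b\Delta_j$, so $p_J^2\le2b<(1+b)^2$.

For general $\epsilon$ we have $w_j\Delta_j\ge\epsilon(1-1/\varrho)$. The root $p_j$ increases with $p_{j-1}$ and with $w_j\Delta_j$. Hence $p_j^2\ge\epsilon(1-1/\varrho)\xi_j^2$, where $\xi_{-1}=0$ and $\xi_j>0$ solves $\xi_j(\xi_j-\xi_{j-1})=1$. Since $\xi_0=1$ and $\xi_j^2-\xi_{j-1}^2=2-\xi_j^{-2}$, we get $\xi_J^2/J\to2$. By the intermediate value theorem we can choose $\epsilon$ such that
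\begin{equation}\label{eq:eps}
p_J=1+b,\qquad\epsilon\le\frac{(1+b)^2}{(1-1/\varrho)\xi_J^2}=\frac{(1+b)^2+o(1)}{2(1-1/\varrho)J}.
\end{equation}
The last state is now the negative of the first. Repeating the moves with opposite signs closes the orbit.

\emph{Step 2: the size of the moves.} For large $J$ we have $\epsilon\le1$. In (c), $\Delta_j\le p_j^2\le(1+b)^2$ and $\delta(1-1/\varrho)\le\Delta_j\le1$. It follows that every move has
\[
\frac{(1-1/\varrho)\,\varrho^{-J}}{1+b}\le h\le1 .
\]
Given a large $K$, take the largest $J$ for which the left-hand side is at least $K^{-1/2}$. Then $J\sim\log K/(2\log\varrho)$, and \eqref{eq:C} and \eqref{eq:eps} give
\begin{equation}\label{eq:slack}
\frac{2\epsilon}{b^2}<\frac C{\log K}\le\sigma^2 .
\end{equation}

\emph{Step 3: the run.} Let $(\xb^k,p^k)_{k\ge0}$ be the periodic sequence of states, and $(h_k,w^k)$ the parameters of the $k$th move. Then $0\ne w^k\in\enl{\overline\epsilon_k}G(\xb^k)$, where $\overline\epsilon_k=\epsilon$ for moves of type (a) and $\overline\epsilon_k=0$ otherwise. Put $\alpha=1/K$ and $\alpha_k=h_k^2\in[\alpha,K\alpha]$. With $t_k$ and $\beta_k$ as in Algorithm \ref{alg:1}, define
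\[
x^k=\sqrt{t_k}\,p^k,\qquad v^k=\frac{x^{k-1}-x^k}{\beta_k},\qquad\epsilon_k=\overline\epsilon_k+2|v^k-w^k| .
\]
The domain of $G$ has diameter $2$, so $v^k\in\enl{\epsilon_k}G(\xb^k)$. Since $r_k:=\sqrt{t_{k-1}/t_k}\to1$, we have
\[
v^k=\frac{r_kp^{k-1}-p^k}{h_k}=w^k+o(1),\qquad
\xt^k=r_k^2\xb^{k-1}+r_kh_kp^{k-1}=\xb^k+\alpha_kw^k+o(1).
\]
The two sides of \eqref{eq:crit} are therefore $2\alpha_k\overline\epsilon_k+o(1)$ and $\sigma^2\alpha_k^2|w^k|^2+o(1)$. By \eqref{eq:slack} and periodicity, \eqref{eq:crit} holds for all large $k$.

Lemma \ref{lem:start} now gives a run for $F(x,\xi)=G(x)+\nu\xi^2/2$. Its first coordinate equals $1$ infinitely often, and at those iterations $F_\alpha\ge G_\alpha(1)>0=s^\star$. \hfill$\square$

\end{document}
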